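# How Precise Can Adapting by Pruning Be? A Case Study on One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Adapting by pruning fits a downstream task by masking the weights of a base model and training only a head. We ask how accurate this can be when the base model is the best one possible. We study networks with one hidden layer of width $N$, a linear head and Gaussian inputs in $\mathbb R^d$, on tasks $g(\langle u,x\rangle)$ that one fine-tuned neuron solves exactly. The answer changes between degree two and degree three. For $g(t)=t^2$, masks derived from fast integer multiplication let one fixed network with square activations reach error $\varepsilon$ for every unit vector $u$, using $O(b\log b)$ neurons with $b=\log(d/\varepsilon)$. If $g$ is not a polynomial of degree at most two and $d\ge CN^3$, then every base model has error $\Omega(1/N)$ for almost all $u\in\{\pm1\}^d/\sqrt d$. For $g(t)=t^3$ we construct a base model that attains this rate. We also prove that the quadratic case is fragile. When $d\ge CN^3$, independent multiplicative noise of size $\sigma$ on any base model forces, with high probability, error at least $(\sigma/N)^{O(\log N)}$ for all such $u$, even if the mask is chosen again.

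## 1 Introduction

A pre-trained model can be adapted to a new task without changing any weight that it keeps. Gao, Colombo and Wang (2021) learn a binary mask over BERT together with a task-specific head, and obtain performance close to fine-tuning on three GLUE tasks. Users then download the base model once and a mask for each task. The same paper reports that the masks are fragile: multiplying the weights by random factors close to one brings performance down to about chance level, even after the head is retrained.

Most theory of such masks takes the base weights to be random. A pre-trained model is not random, and it could even be built for pruning. In this paper we therefore let the base model be arbitrary, subject only to being fixed before the task is known. Our lower bounds concern the best mask, so they apply to every mask-searching algorithm. Table 1 summarises the results.

| Task | Width that suffices for one fixed base | Width that every base needs |
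|---|---|---|
| $t^2$, all unit directions | $O(b\log b)$, $b=\log(d/\varepsilon)$ | $\Omega(\log(1/\varepsilon))$ |
| $t^2$, sign directions | $3$, with zero error | |
| $t^2$, sign directions, noisy weights | | $\exp(\Omega(\sqrt{\log(1/\varepsilon)}))$ |
| $t^3$, sign directions | $O(1/\varepsilon)$ | $\Omega(1/\varepsilon)$ |
| ReLU, sign directions | | $\exp(\Omega(\varepsilon^{-4/3}))$ |

*Table 1: Width for $L^2$ error $\varepsilon$. Sign directions are vectors in $\{\pm1\}^d/\sqrt d$. The lower bounds cover widths with $d\ge2N$ (row 1), $d\ge CN^3$ (rows 3 and 4) and $d\ge C\log N$ (row 5). Row 3 is for a fixed noise level.*

Our model has one hidden layer, a linear head and Gaussian inputs. BERT is deep, and the head used by Gao et al. has a hidden layer of its own. Our results thus limit the paradigm in its simplest form, and do not predict BERT's accuracy.

**Contributions.** Firstly, we show that pruning can be exponentially precise with no additional layer (§3). With square activations, an all-ones base with a frozen head can be masked to approximate every squared linear form. For $\varepsilon\le1/d$, its width is within a $\log\log(1/\varepsilon)$ factor of the lower bound in row 1.

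Secondly, we prove that this stops at degree two (§4.1). When $d\ge CN^3$, the best error on cubic sign tasks, over all base models, is $\Theta(1/N)$. The lower bound extends to every link that is not a polynomial of degree at most two. It allows arbitrary activations and unbounded head weights. We also show that Hermite components of degree above $C\log N$ cannot be fitted well by any base when $d\ge C\log N$ (§4.2).

Finally, we analyse the re-initialisation test of Gao et al. (§4.3). For $d\ge CN^3$, no base model keeps exponential precision on quadratic tasks once its weights are perturbed, even if the mask and the head are both optimised again.

## 2 Related Work

**Supermasks and Strong Lottery Tickets.** Masks over frozen weights were studied by Mallya et al. (2018), Zhou et al. (2019) and Ramanujan et al. (2020). Malach et al. (2020) proved that a random network can be pruned to approximate any sufficiently narrow network of half its depth. Pensia et al. (2020) and Orseau et al. (2020) made the overhead logarithmic in $1/\varepsilon$, and Burkholz (2022) showed that one additional layer suffices. These constructions use added depth to copy the inputs. Ours adds no layer, but uses a designed base and square activations. Xiong et al. (2022) allow small weight perturbations chosen by the learner, whereas the perturbations in §4.3 are random.

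**Lower Bounds.** Pensia et al. (2020) give a counting bound for weight pruning that is logarithmic in $1/\varepsilon$; our Theorem 1(b) uses the same idea. Ferré et al. (2026) prove bounds linear in $1/\varepsilon$ for removing whole neurons from a random ReLU network with untrained output weights. Yehudai and Shamir (2019) and Kamath et al. (2020) bound the power of fixed features. Those arguments do not cover features that change with the task through a mask. We know of no published super-logarithmic bound that holds for weight pruning of every base model with a trained head.

**Techniques.** The passage from neurons to tensors is standard (Ge et al., 2018). Our quadratic construction is the multiplication scheme of Toom (1963) and Cook (1966), applied recursively with roughly square-root splitting, as in Schönhage and Strassen (1971). The identity behind our cubic bound is a real analogue of an obstruction to symmetric tensor decomposition over $\mathbb F_2$ (Randriambololona, 2015). We combine it with leverage-score sampling (Spielman and Srivastava, 2011) and sample compression (Littlestone and Warmuth, 1986). Section 4.2 combines random restrictions (Håstad, 1986) with a dimension argument like that of Kamath et al. (2020).

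## 3 Our Method

Let $x\sim\mathcal N(0,I_d)$. A *base model* is a matrix $W\in\mathbb R^{N\times d}$. A mask $M\in\{0,1\}^{N\times d}$ produces rows $V_i=M_i\odot W_i$, and an *adapted model* is
$$f(x)=\sum_{i=1}^N\varphi_i(\langle V_i,x\rangle).$$
The functions $\varphi_i$ may be chosen freely for each task, provided that each summand is square-integrable. This covers any head weights, biases and activations. Our constructions need only $\varphi_i(t)=a_it^2$ or $\varphi_i(t)=a_it^3$.

A *task* is a function $g(\langle u,x\rangle)$, where $\|u\|=1$ and the link $g$ is square-integrable under $\mathcal N(0,1)$. We define
$$\operatorname{Err}(W,u,g)=\inf_{M,\varphi}\ \|f-g(\langle u,\cdot\rangle)\|_{L^2}.$$
A *sign direction* is $u=s/\sqrt d$ with $s\in\{\pm1\}^d$. The letter $C$ denotes a sufficiently large absolute constant.

### 3.1 Tensor Approximation

Let $\hat g_k$ be the coefficients of $g$ in the orthonormal Hermite basis, and let $\|g\|_{\ge k}^2=\sum_{l\ge k}\hat g_l^2$. Define
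$$e_k(W,u)=\min_{M,\ a\in\mathbb R^N}\Big\|u^{\otimes k}-\sum_i a_iV_i^{\otimes k}\Big\|_F .$$

**Lemma 1.** *For all $k\ge1$, we have $e_k\le e_{k+1}$ and $\operatorname{Err}(W,u,g)\ge\|g\|_{\ge k}\,e_k(W,u)$.*

All proofs are given in the Supplementary Material below.

### 3.2 Masks from Fast Multiplication

Take $W$ to be all ones. For a sign direction $s/\sqrt d$, put
$$A=\frac1{\sqrt d}\sum_{j:s_j=1}x_j,\qquad B=\frac1{\sqrt d}\sum_{j:s_j=-1}x_j .$$
Then $(A-B)^2=2A^2+2B^2-(A+B)^2$, so three masked neurons are exact.

For a general direction, we round its coordinates to $b$-bit integers. We then need reals $a_i$ and functions $m_i$ with values in $\{0,1\}$ such that
$$pp'=\sum_{i}a_i\,m_i(p)\,m_i(p')\qquad\text{for all integers }|p|,|p'|<2^b. \tag{1}$$
This is a multiplication scheme in which every product is a product of two bits. Multiplying digit by digit gives $O(b^2)$ terms. Algorithm 1 gives $O(b\log b)$.

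**Algorithm 1** (Scheme for $b$-bit integers).

1. If $b$ is below an absolute constant, use a look-up scheme.
2. Otherwise set $q=\lfloor\sqrt b/\log_2b\rfloor$ and $h=\lceil b/q\rceil$. Write $p=P(2^h)$, where the coefficients of $P$ are the $q$ signed base-$2^h$ digits of $p$.
3. Apply the scheme recursively to $P(0),\dots,P(2q-2)$.
4. Multiply the resulting coefficients by the Lagrange weights for evaluation at $2^h$.

**Theorem 1.**

*(a) Let $0<\varepsilon<1$ and $b=\lceil\log_2(6\sqrt d/\varepsilon)\rceil$. There are $N=O(b\log b)$ and a fixed head $a\in\mathbb R^N$ such that every unit vector $u$ has a mask $M$ with*
$$\Big\|\sum_i a_i\langle M_i,x\rangle^2-\langle u,x\rangle^2\Big\|_{L^2}\le\varepsilon .$$

*(b) If $d\ge2N$, every base $W$ has a unit vector $u$ with $\operatorname{Err}(W,u,t^2)\ge4^{-N}/12$.*

In part (a), only the mask depends on the task. The construction relies on exact cancellation, and we do not bound the size of its head weights.

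## 4 Lower Bounds

### 4.1 Main Results

Toom–Cook multiplication extends to products of three numbers, so one might expect Theorem 1(a) to extend to cubes. It does not, for any base model.

**Theorem 2.**

*(a) Let $d\ge CN^3$ and let $W$ be any base. For all but an $e^{-d/6}$ fraction of sign directions $u$, and for every link $g$,*
$$\operatorname{Err}(W,u,g)\ge\frac{\|g\|_{\ge3}}{100(N+1)} .$$

*(b) For $7\le N\le4d$, there is a base $W\in\{\pm1\}^{N\times d}$ with $\operatorname{Err}(W,u,t^3)\le520/N$ for every sign direction $u$. It uses cubic activations.*

The obstruction is that mask entries satisfy $m^2=m$. If $y$ and $y'$ are two masked versions of the same column of $W$, then
$$\sum_i a_i\,y_i\,y_i'\,(y_i-y_i')=0\qquad\text{for every head }a. \tag{2}$$
The corresponding expression for target values $1$ and $-1$ is non-zero. We show that, as a result, an accurate model lets each typical column represent only one of the two signs. The task can then be recovered approximately from a few columns, which is impossible for most tasks.

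Some condition on $d$ is necessary. The construction in part (b) becomes exact with $5d+3$ neurons.

**Corollary 1.** *Fix $g$, let $\varepsilon\to0$, and take $d=\lceil\varepsilon^{-4}\rceil$. If $g$ is a polynomial of degree at most two, some base of width $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ has error at most $\varepsilon$ in every direction. Otherwise, any base with error at most $\varepsilon$ on all sign directions has width $\Omega(1/\varepsilon)$.*

### 4.2 High-Degree Analysis

Components of large degree are harder still. The next bound also applies when $N$ is much larger than $d$.

**Theorem 3.** *Let $\nu=\lceil8\ln(6N)\rceil$ and $d\ge4\nu$. For every base $W$, every link $g$ and a uniformly random sign direction $u$,*
$$\mathbb E_u\operatorname{Err}(W,u,g)^2\ge\tfrac12\|g\|_{\ge3\nu}^2 .$$

For ReLU, $\hat g_k^2=\Theta(k^{-5/2})$ for even $k$. The right-hand side is then $\Theta((\log N)^{-3/2})$, which gives the last row of Table 1.

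### 4.3 Sensitivity Test

Gao et al. multiply every weight by an independent random factor, keep the mask, and retrain the head. We give the learner more freedom: it sees the perturbed weights and may also choose a new mask.

**Assumption 1.** The multipliers $\zeta_{ij}$ are i.i.d., have density at most $1/\sigma$ for some $\sigma\in(0,1]$, and satisfy $\mathbb E\zeta_{ij}^2\le2$.

This includes $\mathcal N(1,\sigma^2)$ multipliers. It also covers a standard Gaussian base, by taking $W$ to be all ones and $\zeta_{ij}\sim\mathcal N(0,1)$.

**Theorem 4.** *Let $N\ge2$ and $d\ge CN^3$. Let $W$ be any base, and let $\widetilde W=W\odot\zeta$ under Assumption 1. With probability at least $1-e^{-d}$, every sign direction $u$ and every link $g$ satisfy*
$$\operatorname{Err}(\widetilde W,u,g)\ge\|g\|_{\ge2}\,(\sigma/N)^{C\log N}.$$

Before the perturbation, three neurons solve every quadratic sign task exactly. After it, $N$ neurons give only $O(\log N\cdot\log(N/\sigma))$ correct bits. Hence the precision in Theorem 1(a) cannot be obtained from a Gaussian base, or made robust by a better design, in this range of $d$. The theorem concerns high precision, and does not explain the size of the drop measured on BERT.

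## 5 Conclusion

We studied adapting by pruning with one hidden layer and the best possible base model. In high dimension, quadratic tasks can be fitted with near-logarithmic width, while every other non-affine link needs width $\Omega(1/\varepsilon)$. That bound is tight for cubic sign tasks, and weight noise removes the advantage of near-logarithmic width. We do not know whether (1) has a solution with $O(b)$ terms, how far $d\ge CN^3$ can be weakened, or whether the exponent $\log N$ in Theorem 4 can be made constant.

## References

- R. Burkholz. 2022. Most activation functions can win the lottery without excessive depth. *NeurIPS*.
- S. Cook. 1966. *On the Minimum Computation Time of Functions*. PhD thesis, Harvard.
- D. Ferré, F. Giroire, F. Mallmann-Trenn and E. Natale. 2026. Structured vs. unstructured pruning: An exponential gap. arXiv:2603.02234.
- Y. Gao, N. Colombo and W. Wang. 2021. Adapting by pruning: A case study on BERT. arXiv:2105.03343.
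- R. Ge, J. Lee and T. Ma. 2018. Learning one-hidden-layer neural networks with landscape design. *ICLR*.
- J. Håstad. 1986. Almost optimal lower bounds for small depth circuits. *STOC*.
- P. Kamath, O. Montasser and N. Srebro. 2020. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*.
- N. Littlestone and M. Warmuth. 1986. Relating data compression and learnability. Manuscript.
- E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. 2020. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*.
- A. Mallya, D. Davis and S. Lazebnik. 2018. Piggyback: Adapting a single network to multiple tasks by learning to mask weights. *ECCV*.
- L. Orseau, M. Hutter and O. Rivasplata. 2020. Logarithmic pruning is all you need. *NeurIPS*.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma and D. Papailiopoulos. 2020. Optimal lottery tickets via SubsetSum. *NeurIPS*.
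- V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi and M. Rastegari. 2020. What's hidden in a randomly weighted neural network? *CVPR*.
- H. Randriambololona. 2015. On products and powers of linear codes under componentwise multiplication. *Contemporary Mathematics* 637.
- A. Schönhage and V. Strassen. 1971. Schnelle Multiplikation großer Zahlen. *Computing* 7.
- D. Spielman and N. Srivastava. 2011. Graph sparsification by effective resistances. *SIAM J. Computing* 40.
- A. Toom. 1963. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Mathematics Doklady*.
- Z. Xiong, F. Liao and A. Kyrillidis. 2022. Strong lottery ticket hypothesis with $\varepsilon$-perturbation. arXiv:2210.16589.
- G. Yehudai and O. Shamir. 2019. On the power and limitations of random features for understanding neural networks. *NeurIPS*.
- H. Zhou, J. Lan, R. Liu and J. Yosinski. 2019. Deconstructing lottery tickets: Zeros, signs, and the supermask. *NeurIPS*.

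## Supplementary Material

### A Proof of Lemma 1

For unit vectors $v,v'$, the orthonormal Hermite polynomials satisfy
$$\mathbb E\,H_k(\langle v,x\rangle)H_l(\langle v',x\rangle)=\delta_{kl}\langle v,v'\rangle^k .$$
Expanding each neuron in this basis gives reals $a_{ik}$ such that
$$\|f-g(\langle u,\cdot\rangle)\|_{L^2}^2=\sum_{k\ge0}\Big\|\hat g_ku^{\otimes k}-\sum_i a_{ik}V_i^{\otimes k}\Big\|_F^2\ge\sum_{k\ge1}\hat g_k^2e_k^2 .$$
Contracting the last index of a tensor with $u$ does not increase its norm. It maps $u^{\otimes(k+1)}$ to $u^{\otimes k}$, and $V_i^{\otimes(k+1)}$ to a multiple of $V_i^{\otimes k}$. Hence $e_k\le e_{k+1}$, and both claims follow. ∎

### B Proof of Theorem 1

**Part (a).** Let $R(b)$ be the least number of terms in (1).

This number is finite. Write $\mathbf 1_v$ for the indicator of the value $v$, and expand $p=\sum_vv\,\mathbf 1_v(p)$. For $v\ne v'$,
$$\mathbf 1_v\otimes\mathbf 1_{v'}+\mathbf 1_{v'}\otimes\mathbf 1_v=(\mathbf 1_v+\mathbf 1_{v'})^{\otimes2}-\mathbf 1_v^{\otimes2}-\mathbf 1_{v'}^{\otimes2},$$
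and $\mathbf 1_v+\mathbf 1_{v'}$ takes values in $\{0,1\}$. This is the look-up scheme.

For large $b$, take $q$, $h$ and $P$ as in Algorithm 1, giving all digits the sign of $p$. Define $P'$ likewise from $p'$. The product $PP'$ has degree at most $2q-2$. So there are Lagrange weights $\lambda_t$, independent of $p$ and $p'$, with
$$pp'=\sum_{t=0}^{2q-2}\lambda_tP(t)P'(t).$$
Each $P(t)$ is an integer with $|P(t)|<2^h(2q)^q$. Therefore
$$R(b)\le2q\,R(b'),\qquad b'=h+\lceil q\log_2(2q)\rceil .$$

Put $\ell=\log_2b$ and $\ell'=\log_2b'$. For large $b$,
$$qb'\le b+2q+q^2\ell\le b(1+2/\ell),\qquad \ell'\le\ell/2+\log_2\ell+2\le0.6\,\ell .$$
Thus $\psi(b)=R(b)/(b\ell)$ satisfies
$$\psi(b)\le\psi(b')\Big(1+\frac2\ell\Big)\Big(1+\frac{2\log_2\ell+4}\ell\Big).$$
The values of $\ell$ along the recursion decrease geometrically, so the product of all these factors is bounded. Hence $R(b)=O(b\log b)$.

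Given $u$, let $p_j$ be an integer nearest to $2^{b-1}u_j$. Put $\tilde u=2^{1-b}p$ and $M_{ij}=m_i(p_j)$. By (1),
$$\sum_i4^{1-b}a_i\langle M_i,x\rangle^2=\langle\tilde u,x\rangle^2 .$$
Also $\|u-\tilde u\|\le\sqrt d\,2^{-b}\le\varepsilon/6$. By Cauchy–Schwarz, the $L^2$ error is at most $\sqrt3\,\|u-\tilde u\|\,\|u+\tilde u\|\le\varepsilon$.

**Part (b).** Let $\delta=\max_ue_1(W,u)$, which lies in $(0,1]$. There are at most $2^{Nd}$ spans of masked rows, each of dimension at most $N$. The unit ball of each span has a $\delta$-net of size at most $(3/\delta)^N$. Every point in the unit ball of $\mathbb R^d$ is within $2\delta$ of one of these nets. Comparing volumes gives
$$(2\delta)^{-d}\le2^{Nd}(3/\delta)^N .$$
Since $d\ge2N$, this implies $\delta\ge4^{-N}/12$. Lemma 1 completes the proof, as $\|t^2\|_{\ge1}=\sqrt2$. ∎

### C Compressing an Adapted Model

Put $n=N+1$, and let $w_j$ be the $j$-th column of $W$. Given signs $s$ and a mask with columns $m_j$, define
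$$z_j=(m_j\odot w_j,\ s_j)\in\mathbb R^n .$$
For $a\in\mathbb R^N$, define the $k$-linear form
$$F_a(z^1,\dots,z^k)=\sum_{i=1}^Na_i\prod_tz_i^t-\prod_tz_n^t .$$
After rescaling $a$, we have
$$e_k^2=\min_{M,a}\ \operatorname*{avg}_{j_1,\dots,j_k\in[d]}F_a(z_{j_1},\dots,z_{j_k})^2. \tag{3}$$

For a positive semidefinite matrix $\Sigma$, let $\|z\|_\Sigma=\min\{\|c\|:z=\Sigma^{1/2}c\}$, which is infinite outside the range of $\Sigma$. Take $\Sigma=\operatorname{avg}_jz_jz_j^\top$. Then $\operatorname{avg}_j\|z_j\|_\Sigma^2=\operatorname{rank}\Sigma\le n$. Every bilinear form $Q$ satisfies $\operatorname{avg}_{j,l}Q(z_j,z_l)^2=\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F^2$, and so
$$|Q(z,z')|\le\|z\|_\Sigma\,\|z'\|_\Sigma\,\Big(\operatorname*{avg}_{j,l}Q(z_j,z_l)^2\Big)^{1/2} \tag{4}$$
for $z,z'$ in the range of $\Sigma$.

A *certificate* consists of an integer $\Lambda\in[2d]$ and a list of $r=16n^2$ tuples
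$$(j,m,\theta,\lambda)\in[d]\times\{0,1\}^N\times\{\pm1\}\times[d].$$
Writing $z=(m\odot w_j,\theta)$ for each tuple, it defines
$$\widetilde\Sigma=\frac\Lambda{dr}\sum_{\text{tuples}}\frac{zz^\top}\lambda,\qquad K=\{z:\|z\|_{\widetilde\Sigma}^2\le20n\}.$$
The ellipsoid $K$ depends on $W$ only through the listed columns. If $d\ge CN^3$, then $r\le d/100$, and the number of certificates is at most $2d\,(d^22^n)^r\le2^{d/100}$.

**Lemma 2.** *For every base, sign vector and mask, some certificate satisfies:*

*(i) $z_j\in K$ for at least $0.9d$ indices $j$;*

*(ii) $\|z\|_\Sigma^2\le30n$ for every $z\in K$.*

*Proof.* Let $\ell_j=\|z_j\|_\Sigma^2$. We have $\ell_j>0$ because $z_j\ne0$, and $\ell_j\le d$ because $z_jz_j^\top\preceq d\Sigma$. Put $\lambda_j=\lceil\ell_j/n\rceil$ and $\Lambda=\sum_j\lambda_j\le2d$.

Draw $r$ independent indices with probabilities $\lambda_j/\Lambda$, and list their tuples $(j,m_j,s_j,\lambda_j)$. Work on the range of $\Sigma$, in coordinates where $\Sigma=I$. Then $\widetilde\Sigma$ is an average of $r$ independent matrices, each with mean $I$ and Frobenius norm $(\Lambda/d)\ell_j/\lambda_j\le2n$. Hence
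$$\mathbb E\|\widetilde\Sigma-I\|_F^2\le4n^2/r=1/4 .$$
Some draw therefore has $\frac12\Sigma\preceq\widetilde\Sigma\preceq\frac32\Sigma$. This gives $\frac23\|z\|_\Sigma^2\le\|z\|_{\widetilde\Sigma}^2\le2\|z\|_\Sigma^2$, and (ii) follows. By Markov's inequality, at least $0.9d$ indices have $\ell_j\le10n$, which gives (i). ∎

### D Proof of Theorem 2 and Corollary 1

**Part (a).** Each certificate defines a guess $\hat s\in\{\pm1\}^d$: set $\hat s_j=1$ exactly when $(m\odot w_j,1)\in K$ for some $m\in\{0,1\}^N$. The guess depends only on $W$ and the certificate.

Suppose that $e_3(W,s/\sqrt d)<1/(100n)$. Take an optimal mask and head in (3), and a certificate from Lemma 2. Put
$$\varepsilon_j^2=\operatorname*{avg}_{k,l}F_a(z_j,z_k,z_l)^2 .$$
Let $G$ be the set of indices with $z_j\in K$ and $\varepsilon_j\le\sqrt{10}\,e_3$. By Lemma 2(i) and Markov's inequality, $|G|\ge0.8d$.

Fix $j\in G$, and suppose that $K$ also contains some $z'=(m'\odot w_j,-s_j)$. By (2),
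$$F_a(z_j,z',z_j-z')=0-s_j(-s_j)(2s_j)=2s_j .$$
Apply (4) to $Q=F_a(z_j,\cdot,\cdot)$, and use Lemma 2(ii):
$$2\le\varepsilon_j\cdot\sqrt{30n}\cdot2\sqrt{30n}\le60\sqrt{10}\,n\,e_3<2 .$$
This is a contradiction. So $K$ contains a masked version of column $j$ with sign $s_j$, and none with sign $-s_j$. Hence $\hat s_j=s_j$ for all $j\in G$.

By Hoeffding's inequality, a uniform $s$ agrees with a fixed guess in at least $0.8d$ places with probability at most $e^{-0.18d}$. A union bound over certificates gives
$$\Pr_s\big[e_3<1/(100n)\big]\le2^{d/100}e^{-0.18d}\le e^{-d/6}.$$
Lemma 1 finishes the proof.

**Part (b).** Let $q=\lfloor(N-3)/4\rfloor$, so that $N/10\le q\le d$. Split $[d]$ into $q$ fixed blocks of size at most $2d/q$. The base has, for each block, one row equal to $-1$ on that block and $+1$ elsewhere. All its other rows are all ones.

Let $A$ and $B$ be as in §3.2. Let $A_c$ and $B_c$ be their parts in block $c$, and put $\bar A_c=A-A_c$. Define
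$$f=(A+B)^3-2B^3+2qA^3-\sum_c\Big[2(A+B_c)^3-(\bar A_c+B_c)^3-(\bar A_c-B_c)^3+2\bar A_c^3\Big].$$
This uses $4q+3$ neurons. The form $\bar A_c-B_c$ comes from masking the signed row of block $c$. Every other form comes from masking an all-ones row. Factors of $1/\sqrt d$ are absorbed into the head.

We have the identities
$$(A-B)^3=(A+B)^3-2B^3-6A^2B,$$
$$3A^2B_c=(A+B_c)^3-A^3-3\bar A_cB_c^2-3A_cB_c^2-B_c^3,$$
$$6\bar A_cB_c^2=(\bar A_c+B_c)^3+(\bar A_c-B_c)^3-2\bar A_c^3 .$$
Together they give
$$\langle u,x\rangle^3-f=2\sum_c\big(3A_cB_c^2+B_c^3\big).$$
The summands are independent and have mean zero. The variables $A_c,B_c$ are independent Gaussians of variance at most $2/q$. The error is therefore at most
$$2\sqrt q\,(3\sqrt3+\sqrt{15})\,(2/q)^{3/2}\le52/q\le520/N .$$
With singleton blocks, $A_cB_c=0$, and $d$ further neurons remove the terms $B_c^3$. This gives the exact representation with $5d+3$ neurons. ∎

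**Corollary 1.** For a polynomial of degree at most two, apply Theorem 1(a) with error a small constant multiple of $\varepsilon$. The linear term $\langle\tilde u,x\rangle$ needs $2b$ more neurons, one for each binary digit of the positive and negative parts of $p$. The constant term needs one more.

For any other link, $\|g\|_{\ge3}>0$. If $N+1<\|g\|_{\ge3}/(100\varepsilon)$, then $d\ge CN^3$ for small $\varepsilon$, and Theorem 2(a) gives a sign direction with error above $\varepsilon$. ∎

### E Proof of Theorem 3

By Lemma 1, it suffices to prove $\mathbb E_se_{3\nu}^2\ge1/2$.

Sample a tuple $J\in[d]^{2\nu}$ and pairs $(j_t^0,j_t^1)$ for $t\le\nu$, with all indices independent and uniform. For each $\omega\in\{0,1\}^\nu$, the tuple $(J,j_1^{\omega_1},\dots,j_\nu^{\omega_\nu})$ is uniform in $[d]^{3\nu}$. So (3) is the expectation, over the sample, of a mean squared error on the cube $\{0,1\}^\nu$.

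Fix $s$ and its optimal mask. Call a neuron *bad* if none of its weights indexed by $J$ is pruned, but at least $\nu/4$ of the $2\nu$ paired entries are. If the neuron has a fraction $c$ of its weights pruned, Markov's inequality applied to $2^{\text{number pruned}}$ gives
$$\Pr[\text{bad}]\le(1-c)^{2\nu}(1+c)^{2\nu}2^{-\nu/4}\le2^{-\nu/4}.$$

For each neuron $i$ and each $t$, choose a basis of $\mathbb R^2$ whose first vector is $(W_{ij_t^0},W_{ij_t^1})$, or any basis if that vector is zero. A neuron that is not bad either vanishes on the cube, or is a product function in which fewer than $\nu/4$ factors are not multiples of the first basis vector. So, if no neuron is bad, the approximant lies in a space $\mathcal F$ with
$$\dim\mathcal F\le N\sum_{l<\nu/4}\binom\nu l\le N2^\nu e^{-\nu/8}.$$
This space depends on $W$ and the sample, but not on $s$.

On the cube, the target is $\pm\chi_S$, the parity function of $S=\{t:s_{j_t^0}\ne s_{j_t^1}\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$. Then
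$$e_{3\nu}^2\ge1-N2^{-\nu/4}-\mathbb E_{\text{sample}}\|\Pi\chi_S\|^2 .$$

Now let $s$ be uniform. Given the sample, $S$ is an $\mathbb F_2$-linear image of $s$, so no value of $S$ is more likely than $\emptyset$. Moreover, $\sum_S\|\Pi\chi_S\|^2=\dim\mathcal F$. The mean $\bar s=\operatorname{avg}_js_j$ is sub-Gaussian with variance proxy $1/d$, so
$$\Pr[S=\emptyset]=\mathbb E\Big(\frac{1+\bar s^2}2\Big)^\nu\le2^{-\nu}\,\mathbb Ee^{\nu\bar s^2}\le2^{-\nu}(1-2\nu/d)^{-1/2}\le\sqrt2\cdot2^{-\nu}.$$
Combining these bounds,
$$\mathbb E_se_{3\nu}^2\ge1-N2^{-\nu/4}-\sqrt2\,Ne^{-\nu/8}\ge1-3Ne^{-\nu/8}\ge\tfrac12 .\qquad∎$$

### F Proof of Theorem 4

Adding zero rows does not change $e_2$, so after enlarging $C$ we may assume $n\ge32$. Put
$$L=\lceil\log_2n\rceil,\qquad\rho=n^{10}/\sigma,\qquad\tau_\ell=n^{-2}\rho^{-\ell},\qquad\eta=\tau_L^2 .$$

**Lemma 3.** *Let $K\subset\mathbb R^n$ be closed. Suppose that some $a$ satisfies $|F_a(z,z')|\le\eta$ for all $z,z'\in K$. Fix $w\in\mathbb R^N$, and let $\zeta\in\mathbb R^N$ satisfy Assumption 1. Then*
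$$\Pr\big[\exists\,m\in\{0,1\}^N,\ \theta\in\{\pm1\}:\ (m\odot w\odot\zeta,\ \theta)\in K\big]\le1/10 .$$

*Proof.* Let $\Omega$ be the event that $|\zeta_i|\le n$ for all $i$. It fails with probability at most $2/n$. Put
$$t_i=|a_i|^{1/2}|w_i|,\qquad S_\ell(m)=\{i:m_i=1,\ t_i\ge\tau_\ell\}.$$

*Step 1: some scale has slow growth.* Suppose that $\Omega$ holds and $z=(m\odot w\odot\zeta,\theta)\in K$. Then $\sum_{i\le N}a_iz_i^2\ge1-\eta\ge1/2$. If $S_0(m)$ were empty, this sum would be at most $Nn^2\tau_0^2<1/2$. So $|S_0(m)|\ge1$, while $|S_L(m)|\le N<2^L$. Hence some $\ell<L$ satisfies
$$h:=|S_\ell(m)|\ge1,\qquad|S_{\ell+1}(m)|\le2h .$$

*Step 2: each pattern is unlikely.* Fix $\ell$, $\theta$ and the set $S=S_{\ell+1}(m)$. These determine $S_\ell(m)$ and $h$. Split $S$ according to the sign of $a_i$, and let $P$ be a part containing at least $h/2$ elements of $S_\ell(m)$. Condition on the multipliers $\zeta_i$ with $i\in S\setminus P$.

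Consider two outcomes $\zeta,\zeta'\in\Omega$ consistent with this conditioning. Suppose that they give points $z,z'\in K$ with last coordinate $\theta$, using masks $m,m'$ with $S_{\ell+1}(m)=S_{\ell+1}(m')=S$. Put $\delta=z-z'$.

The vector $\delta$ vanishes in the last coordinate, and at every $i\notin P$ with $t_i\ge\tau_{\ell+1}$. At every $i$ with $t_i<\tau_{\ell+1}$, we have $|a_i|\delta_i^2\le4n^2\tau_{\ell+1}^2$. Also $|F_a(\delta,\delta)|\le4\eta\le4\tau_{\ell+1}^2$. The coefficients $a_i$ have one sign on $P$, so
$$\sum_{i\in P}t_i^2(\zeta_i-\zeta_i')^2\le4(1+Nn^2)\tau_{\ell+1}^2\le4n^3\tau_{\ell+1}^2 .$$

Thus each $\zeta_i$ with $i\in P$ and $t_i\ge\tau_\ell$ is confined to an interval of length $2n^{3/2}/\rho$, determined by the conditioning. Such an interval has probability at most $2n^{3/2}/(\rho\sigma)\le n^{-8}$. By independence, the pattern has probability at most $n^{-4h}$.

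*Step 3: union bound.* For given $\ell$, $\theta$ and $h$, there are at most $n^{2h}$ sets $S$ with $|S|\le2h$. The total probability is at most
$$\frac2n+2L\sum_{h\ge1}n^{-2h}\le\frac2n+\frac{4L}{n^2}\le\frac1{10}.\qquad∎$$

We now prove the theorem. Suppose that some sign direction has $e_2(\widetilde W,u)\le\eta/(30n)$. Apply Lemma 2 to $\widetilde W$ and an optimal mask. By (3) and (4), there is a certificate whose ellipsoid $K$ has two properties:

1. Some $a$ satisfies $|F_a(z,z')|\le\eta$ for all $z,z'\in K$.
2. At least $0.9d$ columns have a masked and signed version in $K$.

Fix a certificate, and condition on the multipliers in its listed columns. This fixes $K$, and decides whether property 1 holds. If it holds, Lemma 3 applies independently to each unlisted column. Property 2 requires at least $0.89d$ of those columns to have a version in $K$, which has probability at most $2^d10^{-0.89d}$.

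A union bound over certificates gives total probability at most $2^{1.01d}10^{-0.89d}\le e^{-d}$. Outside this event, every sign direction satisfies
$$e_2(\widetilde W,u)>\frac\eta{30n}=\frac{\sigma^{2L}}{30\,n^{20L+5}}\ge(\sigma/N)^{C\log N}.$$
Lemma 1 completes the proof. ∎
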